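# The solution set of quantile estimating equations with a working correlation in a growth model with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the weighted estimating equations of longitudinal quantile regression determine an estimator. We study a growth model without intercept, with N subjects on a common visit schedule, a fixed exchangeable working correlation, and regular errors independent of the p baseline covariates. The covariates are a normal scale mixture with m > 4 moments, and p lies between N^κ and N^{1−2/m−κ} for some κ > 0. Up to an explicit value of the working correlation, the solution is unique with high probability. Above that value, if the scale has a polynomial tail, as for multivariate t covariates, there are at least exp{p/(log N)^C} exact solutions. Their values in any prescribed direction then span a range of order p/N, up to logarithmic factors. In this case p = √N is, up to logarithms, the dimension beyond which the equations support arbitrarily significant estimates of either sign. Induced smoothing with a fixed scalar matrix gives a unique, asymptotically normal solution throughout the range.

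*Keywords:* Diverging dimension; Exchangeable correlation structure; Induced smoothing; Longitudinal data; Multiple roots

## 1. Introduction

Repeated measurements on a subject are correlated, and quantile regression can be made more precise by using this correlation. Under working independence, the estimator of Koenker and Bassett (1978) minimizes a convex function. Jung (1996) weighted the residual signs by an inverse covariance matrix. Fu and Wang (2012) took this matrix to be exchangeable, split the estimating function into between- and within-subject parts, and applied the induced smoothing of Brown and Wang (2005). For fixed dimension they found that smoothing leaves the limiting distribution unchanged. Similar constructions were used by Leng and Zhang (2014), Lu and Fan (2015) and Li et al. (2026).

The within-subject part gives some measurements negative weight, so the equations need not be monotone. Small et al. (2000) reviewed multiple roots of estimating equations, where the usual remedy is to select a consistent root. For growing dimension, Wang (2011) obtained a consistent root of smooth generalized estimating equations, and Mei et al. (2018) proved uniqueness of the local minimum for several smooth nonconvex losses. He and Shao (2000) and He et al. (2023) gave sufficient growth conditions for normality under convex quantile losses. Maillard et al. (2020) computed the expected number of critical points of smooth single-index losses, and treated the typical number by the nonrigorous replica method. None of these results says how far apart the consistent solutions of the weighted sign equations are in a typical sample.

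In this paper we answer that question, up to logarithmic factors, for a growth model with elliptical covariates whose scale has a polynomial tail. Once the working correlation exceeds an explicit threshold, the solutions are all consistent, but they are very numerous and they spread over a distance of about p/N in any prescribed direction. This exceeds the standard error when p is somewhat larger than √N. The independence estimator and the smoothed estimator remain asymptotically normal at such dimensions. To our knowledge, this is the first high-probability lower bound on the number or the spread of exact solutions of quantile estimating equations in growing dimension.

Section 2 describes the model and the threshold. Section 3 states the results, Section 4 evaluates the threshold for one visit schedule, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Quantile regression models

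Subject i = 1, …, N has baseline covariates $z_i\in\mathbb R^p$ and is measured at times $0<t_1\le\dots\le t_n$, not all equal. The covariates act on the rate of change:

$$y_{ik}=t_kz_i^{T}\beta_0+\epsilon_{ik},\qquad P(\epsilon_{ik}\le0)=\tau .$$

Thus $x_{ik}=t_kz_i$. We take $z_i=R_iG_i$, where $G_i\sim N(0,I_p)$ and $R_i>0$ is an independent scale. A general scatter matrix reduces to this case by a linear change of parameters. The errors are independent of $z_i$ and have a common marginal density f. Their true correlation need not be exchangeable.

### 2.1. Weighted estimating functions

Let $S_{ik}=\tau-I(y_{ik}\le x_{ik}^T\beta)$, and fix a working correlation $\gamma\in[0,1)$. Up to a constant factor, the weighted estimating function of Fu and Wang (2012) is

$$U(\beta)=\sum_{i=1}^Nz_i\sum_{k=1}^nw_kS_{ik},\qquad w_k=\frac{t_k-\bar t}{1-\gamma}+\frac{\bar t}{1+(n-1)\gamma}.\tag{1}$$

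The two terms of $w_k$ come from the within-subject and between-subject functions, respectively.

Since U is a step function, we call β a *solution* if (1) vanishes for some choice of $S_{ik}\in[\tau-1,\tau]$ at the zero residuals. No numerical tolerance is allowed. For γ = 0 this is exactly the Koenker–Bassett optimality condition. Let $\mathcal Z$ denote the set of solutions.

For fixed p, the usual sandwich covariance is $\sigma^2I_p/N$, where

$$\sigma^2=\frac{w^T\operatorname{cov}(S_i)\,w}{f(0)^2E(R_i^2)\,(t^Tw)^2}$$

and $S_i=(S_{i1},\dots,S_{in})^T$ is evaluated at $\beta_0$.

### 2.2. A critical working correlation

With $\rho_\tau(u)=u\{\tau-I(u\le0)\}$, the function U is the negative gradient of

$$L(\beta)=\sum_{i,k}\frac{w_k}{t_k}\,\rho_\tau(y_{ik}-x_{ik}^T\beta).$$

Every local minimizer of L is a solution. The smallest weight is $w_1$, and it is negative exactly when

$$\gamma>\gamma_*=\frac{t_1}{\sum_kt_k-(n-1)t_1}.\tag{2}$$

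## 3. Solutions of the unsmoothed and smoothed equations

Conditions A1–A4 in the Appendix require the model above, regular error densities, $ER_i^m<\infty$ for some m > 4, and $N^\kappa\le p\le N^{1-2/m-\kappa}$. Condition A5 requires $P(R_i>x)\ge x^{-\nu}$ for some ν and all large x. Multivariate t covariates with more than four degrees of freedom satisfy both requirements on $R_i$.

Throughout, $a=a_N$ is any nonrandom unit vector, and "with high probability" means with probability tending to one.

**Theorem 1.** *Under A1–A4, with high probability $\mathcal Z$ is nonempty and has diameter at most $p(\log N)^{10}/N$. If $\gamma\le\gamma_*$, then with high probability it is a single point.*

**Theorem 2.** *Under A1–A5, let $\gamma>\gamma_*$. With high probability:*

*(i) L has at least $\exp\{p/(\log N)^{22\nu}\}$ local minimizers with pairwise different residual sign patterns;*

*(ii) L has local minimizers β and β′ with $a^T(\beta-\beta')\ge p/\{N(\log N)^{11\nu}\}$.*

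**Theorem 3.** *Assume A1–A4.*

*(i) If $\gamma\le\gamma_*$ or $p(\log N)^{10}=o(\sqrt N)$, then every measurable choice $\hat\beta\in\mathcal Z$ satisfies $\sqrt N\,a^T(\hat\beta-\beta_0)\to N(0,\sigma^2)$ in distribution.*

*(ii) If A5 holds, $\gamma>\gamma_*$ and $p/\{\sqrt N(\log N)^{11\nu}\}\to\infty$, then in probability*

$$\sup_{\beta\in\mathcal Z}\sqrt N\,a^T(\beta-\beta_0)\to+\infty,\qquad \inf_{\beta\in\mathcal Z}\sqrt N\,a^T(\beta-\beta_0)\to-\infty .$$

Since m > 4, the range in (ii) is nonempty for small κ. In that range, a coefficient whose true value is zero is significantly positive at one exact solution and significantly negative at another, at any fixed level.

The smoothed function is $\tilde U(\beta)=E_ZU(\beta+\Gamma^{1/2}Z)$, where $Z\sim N(0,I_p)$.

**Theorem 4.** *Under A1–A4, let $\Gamma=c_0N^{-1}I_p$ for a fixed $c_0>0$. With high probability $\tilde U$ has exactly one zero $\tilde\beta$ in $\mathbb R^p$, and $\sqrt N\,a^T(\tilde\beta-\beta_0)\to N(0,\sigma^2)$ in distribution.*

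Theorem 2 is the main result. A measurement with negative weight repels the fit. For subjects of sufficiently large scale, we show that this leaves an interval around zero containing none of the first-visit residuals. Those responses can then be perturbed, and the loss minimized again, without leaving the solution set of the original equations. Random perturbations yield many solutions, and a Gaussian comparison converts their abundance into width.

Gaps of this kind are familiar from the statistical physics of perceptrons (Bouten, 1994). Our leave-one-out comparisons and our use of rotational symmetry follow ideas in El Karoui et al. (2013).

## 4. The audiology visit schedule

The study analyzed by Fu and Wang (2012) scheduled visits at 1, 9, 18 and 30 months. We borrow only this schedule, since their fitted model is not of our form. Formula (2) gives $\gamma_*=1/55$.

When the working correlation is correct, the efficiency relative to independence is

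$$1+\alpha(1-\alpha)(k+k^{-1}-2),\qquad \alpha=\frac{n\bar t^{\,2}}{t^Tt},\quad k=\frac{1+(n-1)\gamma}{1-\gamma}.$$

For median regression with exchangeable normal errors of correlation ρ, the correct value is $\gamma=(2/\pi)\arcsin\rho$. Table 1 evaluates these formulas.

**Table 1.** Weights and asymptotic efficiencies for the schedule (1, 9, 18, 30).

| ρ | γ | (1 − γ)w | Efficiency |
|---|---|---|---|
| 0.029 | 1/55 | (0, 8, 17, 29) | 1.001 |
| 0.30 | 0.194 | (−6.1, 1.9, 10.9, 22.9) | 1.11 |
| 0.70 | 0.494 | (−10.5, −2.5, 6.5, 18.5) | 1.71 |
| 0.94 | 0.778 | (−12.5, −4.5, 4.5, 16.5) | 4.01 |

On this schedule, a correctly specified correlation gives an appreciable gain only above the threshold.

## 5. Discussion

In fixed dimension, induced smoothing leaves the limiting distribution unchanged. In the regime of Theorem 3(ii) it has a further role: the unsmoothed equations do not determine the estimator to first order, and the smoothed equations do. Requiring consistency or local minimality does not remove the ambiguity.

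Not every selection rule fails. By Lemma 1 and the last step in the proof of Theorem 4, any rule that commutes with rotations and is regression equivariant has a normal limit. We do not claim that a particular algorithm finds the extreme solutions.

The lower bounds use the polynomial tail in A5, although the tail index may be arbitrarily large. We have not proved them for normal covariates. We also do not treat an intercept, general time-varying covariates, or data-dependent choices of γ, Γ or the between–within combination. The powers of log N have not been optimized.

## Appendix

The conditions are as follows.

A1. The number n ≥ 2, the times $t_k$, τ ∈ (0, 1) and γ ∈ [0, 1) are fixed. Subjects are independent and identically distributed and follow the model of Section 2.

A2. $R_i$, $G_i$ and $\epsilon_i$ are independent, and the laws of $R_i$ and $\epsilon_i$ do not depend on N. For some m > 4, $ER_i^m<\infty$.

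A3. $\epsilon_i$ has a positive joint density. Its components have a common distribution function F with F(0) = τ and a bounded Lipschitz density f with f(0) > 0. The density $f_*$ of $\epsilon_{i1}$ given $\min_{k\ge2}\epsilon_{ik}>1$ is positive and Lipschitz near zero.

A4. $N^\kappa\le p\le N^{1-2/m-\kappa}$ for some κ > 0.

A5. For some ν < ∞, $P(R_i>x)\ge x^{-\nu}$ for all large x.

Condition A3 holds for nonsingular multivariate normal or t errors with equal margins, shifted so that F(0) = τ.

### Notation and standard tools

By translation take $\beta_0=0$, and write b for β. Positive constants c and C may change from line to line. Put

$$\ell=\log N,\qquad r=\ell^5\sqrt{p/N},\qquad D=f(0)E(R_i^2)\,t^Tw>0,\qquad K=\sum_k|w_k|.$$

The *knots* of subject i are $e_{ik}=\epsilon_{ik}/(t_kR_i)$. Define

$$\psi_i(u)=R_i\sum_kw_k\{\tau-I(e_{ik}\le u)\},\qquad L_i(u)=-\int_0^u\psi_i .$$

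Then $U(b)=\sum_iG_i\psi_i(G_i^Tb)$, $L(b)=\sum_iL_i(G_i^Tb)+\text{constant}$, and $\sup|\psi_i|<KR_i$. At a knot the indicator may take any value in [0, 1]. All bounds on U below hold for every such choice.

We use three standard facts.

**(F1)** With high probability, $\max_iR_i\le N^{1/m}$, $3p/4\le\|G_i\|^2\le4p$ for all i, and for all index sets J and unit vectors v,

$$\sum_{i\in J}(G_i^Tv)^2\le C(p+|J|\ell),\qquad \sum_i(G_i^Tv)^2I(|G_i^Tv|>\ell)\le Cp.$$

Indeed, the norm of a k × p standard Gaussian matrix exceeds $\sqrt p+\sqrt k+2\sqrt{k\ell}$ with probability at most $N^{-2k}$. A union bound gives the first inequality. Applying it to $J=\{i:|G_i^Tv|>\ell\}$ gives the second.

**(F2)** Suppose a class of functions is bounded by B, has second moments at most $\varsigma^2$, and has uniform $L^2$ covering numbers at radius εB at most $(N^C/\varepsilon)^{Cp}$. Then the expected supremum of its absolute centered sums over N independent observations is at most $C(\varsigma\sqrt{Np\ell}+Bp\ell)$ (Chernozhukov et al., 2014, Corollary 5.1).

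**(F3)** Let $G\sim N(0,I_p)$ and $g\sim N(0,TI_p)$ be independent, and put y = g + sG. Let δ be a function of y and of variables independent of (g, G). Then

$$|E\,G^T\delta|\le|s|\sqrt{p/T}\,\sup\|\delta\|,$$

and, outside an event of probability $O(N^{-2})$,

$$|G^T\delta|\le\big(2|s|\sqrt{p/T}+\ell\big)\|\delta\|.$$

Both statements follow from $G=sy/(T+s^2)+G'$, where G′ is centered normal, independent of y, with covariance at most $I_p$.

### Two modified samples

Fix M with $P(1/M\le R_i\le M)>0$.

- Subject i is *remote* if $1/M\le R_i\le M$ and all its errors exceed 1.
- Subject i is *special* if $\ell^{11}<R_i\le\ell^{11\nu}$ and $\epsilon_{ik}>1$ for all k ≥ 2.

Special subjects are used only when A5 holds and $\gamma>\gamma_*$. Otherwise we declare that there are none. By A2, A3 and A5, the probability of being special satisfies $\pi_N\ge c\ell^{-11\nu}$.

Let $\xi_i$ be independent random signs, independent of the data. For h ∈ {0, p/N}, the *modified sample* is obtained as follows. All errors of remote subjects, and the errors with k ≥ 2 of special subjects, are replaced by +∞. The first error of each special subject is replaced by $\epsilon_{i1}+h\xi_i$. The symbols $e_{ik},\psi_i,L_i,U$ refer to whichever sample is under discussion.

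In each of the three samples, the errors are independent of $G_i$. Given $R_i$, each error has on the real line a density bounded by C, whose value at x is within C(|x| + h) of f(0).

Write $U^\Lambda$ for the part of U contributed by subjects with $R_i\le\Lambda$.

**Lemma 1.** *The following hold with high probability.*

*(a) In each sample, for $\Lambda\in\{\ell^5,N^{1/m}\}$, $\|b\|,\|b'\|\le2r$ and $d=\|b-b'\|$,*

$$\|U^\Lambda(b)-U^\Lambda(b')+ND(b-b')\|\le\ell^4(\sqrt{Npd}+\Lambda p)+CNd(r+\Lambda^{-2}).$$

*(b) In each sample, $\|U(0)\|\le C\sqrt{Np}$ and $\sup_{\|b\|\le2r}\|U(b)-U(0)+NDb\|=o(\sqrt{Np})$.*

*(c) In the original sample, $\sup_b\|U(b)-\bar U(b)\|\le C\ell^4\sqrt{Np}$ for a nonrandom CN-Lipschitz function $\bar U$ with $\|\bar U(b)\|\ge cN\min(1,\|b\|)$.*

*Consequently, with high probability all solutions have norm less than r, and $N\|b\|^2/p\to\sigma^2$ in probability, uniformly over $b\in\mathcal Z$.*

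*Proof.* For unit v consider the functions

$$[G^Tv]_\ell\,R\,I(R\le\Lambda)\{I(\epsilon_k\le t_kRG^Tb)-I(\epsilon_k\le t_kRG^Tb')\},$$

where $[\cdot]_\ell$ denotes clipping to [−ℓ, ℓ]. They are built from a bounded number of VC classes of dimension O(p). They are bounded by Λℓ and have second moments at most C min(1, d).

Apply (F2) and Markov's inequality to the unrestricted class and to the O(ℓ) subclasses $d\le2^{-j}$, $0\le j\le\lceil\log_2N\rceil$. By (F1), undoing the clipping costs at most CΛp, and its effect on the expectations is negligible. Almost surely no b has more than p zero residuals. By (F1), the choices at knots therefore cost at most $C\Lambda p\sqrt\ell$. Hence, for all b and b′,

$$\|(U^\Lambda-EU^\Lambda)(b)-(U^\Lambda-EU^\Lambda)(b')\|\le\ell^4\{\sqrt{Np\min(1,d)}+\Lambda p\}.\tag{3}$$

The density bound above and $E\{R^2I(R>\Lambda)\}\le C\Lambda^{-2}$ give

$$\|EU^\Lambda(b)-EU^\Lambda(b')+ND(b-b')\|\le CNd(\|b\|+\|b'\|+h+\Lambda^{-2}).$$

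This proves (a).

Now take $\Lambda=N^{1/m}$. With high probability $U^\Lambda=U$, and A4 gives $\Lambda p\le N^{-\kappa/2}\sqrt{Np}$. Given the scales and errors, U(0) is centered normal with covariance $\sum_i\psi_i(0)^2I_p$. These facts and (a) prove (b). In the original sample they also give $\|U(0)\|^2/(Np)\to D^2\sigma^2$ in probability.

For (c), let $\bar U=EU^\Lambda$, so that $\bar U(0)=0$. The uniform bound follows from (3), and the Lipschitz bound from the boundedness of f. Put $\mu(x)=\sum_kw_k\{F(t_kx)-\tau\}$. Chebyshev's sum inequality gives $x\sum_k(t_k-\bar t)F(t_kx)\ge0$. The between-subject term of (1) then yields $x\mu(x)\ge c\min(x^2,|x|)$. Thus $-b^T\bar U(b)\ge cN\min(\|b\|^2,\|b\|)$, which completes (c).

By (c), every solution has norm at most $C\ell^4\sqrt{p/N}<r$. The last assertion then follows from (b). □

### Local behavior near one minimizer

Fix a modified sample. A remote subject has $L_i(u)=-\theta_iu$, where $\theta_i=\tau R_i\sum_kw_k>0$. Put

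$$g=\sum_{i\text{ remote}}\theta_iG_i,\qquad T_0=\sum_{i\text{ remote}}\theta_i^2 .$$

Given all scales, errors, signs and nonremote $G_i$, we have $g\sim N(0,T_0I_p)$. We work on the event $T_0\ge cN$, which has high probability.

Let $\hat b=\hat b_h$ minimize

$$\sum_{i\text{ not remote}}L_i(G_i^Tb)-g^Tb\quad\text{over }\|b\|\le r .$$

For a subject with $R_i>M$, let $B_i(x)$ be the minimizer when that subject is omitted and g is replaced by x. Ties are broken lexicographically. Write

$$\hat u_i=G_i^T\hat b,\qquad u_i(s)=G_i^TB_i(g+sG_i).$$

Adding the optimality inequalities for $\hat b$ and $B_i(g+sG_i)$ gives

$$L_i(\hat u_i)+s\hat u_i\le L_i\{u_i(s)\}+su_i(s).\tag{4}$$

The function $L_i(u)+su$ is strictly increasing for $s=KR_i$ and strictly decreasing for $s=-KR_i$. Therefore

$$\hat u_i\in\mathcal I_i=[u_i(-KR_i),\,u_i(KR_i)].$$

Neither $\mathcal I_i$ nor $T_0$ depends on $(\epsilon_i,\xi_i)$. By (F3),

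$$E\{|\mathcal I_i|\,I(T_0\ge cN)\mid R_i\}\le CR_i\ell^5p/N.\tag{5}$$

**Lemma 2.** *With high probability, $\hat b$ is interior to the ball and solves the modified equations, and $|\hat u_i|\le2\ell r$ for all remote and special subjects. Moreover, $\hat b_0$ is a local minimizer of the original loss.*

*Proof.* By Lemma 1(b), $b^TU(b)\le-NDr^2+Cr\sqrt{Np}<0$ on the sphere of radius r. The loss thus decreases on moving inward, so $\hat b$ is an interior minimizer.

For special subjects, apply (F3) to the endpoints of $\mathcal I_i$. For a remote subject, apply it to $\hat b$, writing $g=(g-\theta_iG_i)+\theta_iG_i$. A union bound gives the bound on $\hat u_i$.

For these subjects $t_kR_i|\hat u_i|=o(1)$. Restoring the errors that were set to +∞ therefore changes the loss only by a constant near $\hat b$. □

**Lemma 3.** *In each modified sample, with high probability, for all $\|b\|\le r$ and $d=\|b-\hat b\|$,*

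$$\|U(b)+ND(b-\hat b)\|\le C(Nd/\ell+\ell^9p).\tag{6}$$

*The same holds for the original U with $\hat b=\hat b_0$.*

*Proof.* Choose the values at knots so that $U(\hat b)=0$. Lemma 1(a) with $\Lambda=\ell^5$ gives the bound (6) for $U^\Lambda(b)-U^\Lambda(\hat b)+ND(b-\hat b)$. It remains to bound the increment from subjects with $R_i>\ell^5$.

Let Q(s) be the sum of $R_i^2$ over those of them that have a knot within $R_is$ of $\mathcal I_i$. Given $R_i$, each knot, original or modified, is independent of $\mathcal I_i$ and has density at most $CR_i$. By (5),

$$E\{Q(s)I(T_0\ge cN)\}\le CE(R_i^4)(Ns+\ell^5p).$$

Markov's inequality at dyadic $s\in[1/N,1]$, together with monotonicity, shows that with high probability $Q(s)\le C\ell^2(Ns+\ell^5p)$ for all s ≤ 1.

Let J be the set of these subjects whose scores differ at b and $\hat b$. Each has a knot between $\hat u_i$ and $G_i^Tb$, endpoints included. Write $b-\hat b=dv$ with v a unit vector. A subject in J is either counted in Q(ℓd) or satisfies $|G_i^Tv|>\ell R_i$. By (F1),

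$$Q_J:=\sum_{i\in J}R_i^2\le C(\ell^3Nd+\ell^7p),\qquad |J|\le Q_J/\ell^{10}.$$

By (F1) and the Cauchy–Schwarz inequality, the remaining increment has norm at most

$$C\sqrt{Q_J(p+|J|\ell)}\le C(Q_J/\ell^4+\ell^4p)\le C(Nd/\ell+\ell^4p).\qquad\square$$

### Proof of Theorem 1

Lemma 2 gives a solution $\hat b_0$. Every solution lies in the ball of radius r, so (6) gives, with high probability,

$$\operatorname{diam}\mathcal Z\le d_0:=C\ell^9p/N.\tag{7}$$

If $\gamma\le\gamma_*$, then L is convex and $\mathcal Z$ is its polytope of minimizers. Suppose this bounded polytope is not a point. Then it contains an edge of the arrangement of hyperplanes $\{b:G_i^Tb=e_{ik}\}$. The direction v of the edge is orthogonal to $G_i$ for a set J of p − 1 subjects, and is determined by these vectors. Constancy of L on the edge gives

$$\sum_{i\notin J}R_i(w^TS_i)G_i^Tv=0,\qquad S_i\in\{\tau-1,\tau\}^n.$$

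There are finitely many choices of J and $(S_i)$. For each choice with some nonzero coefficient, this equation has probability zero.

It remains to exclude that all coefficients vanish. With high probability there are at least cN remote subjects. By (F1), at any $\|b\|\le r$ all but Cp of them have only positive residuals, and so have coefficient $\theta_i>0$. Some of these lie outside J. □

### Proof of Theorem 2

Here $w_1<0$. Put $\eta=|w_1|\ell^{11}p/(48DN)$.

**Lemma 4.** *In each modified sample, with high probability $|\hat u_j-e_{j1}|\ge2\eta$ for every special subject j.*

*Proof.* Write $e=e_{j1}$ and $q=R_j|w_1|/2$. There is a number $\bar q$, depending only on $R_j$, such that

$$L_j(u)=\text{constant}-\bar q(u-e)-q|u-e|.$$

Set $s_\pm=\bar q\pm q/2$ and $u_\pm=u_j(s_\pm)$, and note that $|s_\pm|\le KR_j$. Inequality (4) gives $-\tfrac32|\hat u_j-e|\le-\tfrac12|u_\pm-e|$. Hence

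$$u_+-u_-\le6|\hat u_j-e|.\tag{8}$$

We bound the left side from below. Let $T_1=\ell^{20}p$, which is less than $T_0$ for large N. On an enlarged probability space write g = g′ + g″, where the two parts are conditionally independent centered normal vectors with covariances $(T_0-T_1)I_p$ and $T_1I_p$. With high probability $\|g''\|\le2\ell^{10}p$, and $KR_j\|G_j\|\le p$ for all special j.

Suppose that $\|x-g\|\le2\ell^{10}p$. As in Lemma 2, $B_j(x)$ is interior. Its optimality condition gives $\|U\{B_j(x)\}+x-g\|\le p$ for some choice at the knots. Now (6) yields first $N\|B_j(x)-\hat b\|\le C\ell^{10}p$, and then

$$\|ND\{B_j(x)-\hat b\}-(x-g)\|\le C\ell^9p.$$

Apply this with x = g′ and with $x=g+s_\pm G_j$. Putting $y_\pm=g''+s_\pm G_j$, we find that

$$\delta_\pm=ND\{B_j(g'+y_\pm)-B_j(g')\}-y_\pm$$

has norm at most $C\ell^9p$, simultaneously for all special j.

Condition on all scales, errors and signs, on g′, and on the nonremote $G_i$ with i ≠ j. Then $\delta_\pm$ is a function of $y_\pm$ alone, so (F3) applies with $T=T_1$. Take a union bound over j and combine it with the bound on $\|\delta_\pm\|$. Since $R_j>\ell^{11}$, with high probability

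$$|G_j^T\delta_\pm|\le(2KR_j\ell^{-10}+\ell)\,C\ell^9p\le CR_jp/\ell .$$

Consequently, for large N,

$$ND(u_+-u_-)=q\|G_j\|^2+G_j^T(\delta_+-\delta_-)\ge qp/2.$$

Together with (8), this proves the lemma. □

From now on h = p/N, and sums over j run over special subjects. Using the original errors, define

$$\varrho_j(b)=\epsilon_{j1}-t_1R_jG_j^Tb,\qquad H_j(b)=\operatorname{sgn}\varrho_j(b).$$

Let $\mathcal Z^*$ be the set of local minimizers of the original loss for which $|G_j^Tb-e_{j1}|\ge\eta$ at the original first knot of every special subject. This set does not depend on ξ.

The perturbation moves each such knot by $h/(t_1R_j)<\eta$. By Lemmas 2 and 4, the modified and original losses therefore differ only by a constant near $\hat b_h$. Thus, with high probability,

$$\hat b_0,\hat b_h\in\mathcal Z^*,\qquad H_j(\hat b_h)=\operatorname{sgn}\{\varrho_j(\hat b_h)+h\xi_j\}\ \text{ for all special }j.\tag{9}$$

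**Lemma 5.** *With high probability over the original sample,*

$$E_\xi\sup_{b\in\mathcal Z^*}\sum_j\xi_jH_j(b)\ge c\pi_Np .$$

*Proof.* Let $\omega=N^{\kappa/2}p/N$, and let χ(x) be x/ω clipped to [−1, 1]. Uniformly over $\|b\|\le r$, the two counts below have expectations of order $\pi_NN\omega$, by A3. By (F2), their uniform deviations are $O_p(\sqrt{N\omega p\ell}+p\ell)=o_p(\pi_NN\omega)$. Hence, with high probability, for all such b,

$$\#\{j:|\varrho_j(b)|\le\omega/2\}\ge c\pi_NN\omega,\qquad \#\{j:|\varrho_j(b)|\le2\omega\}\le CN\omega.\tag{10}$$

By (9), $\sum_j\xi_j\{H_j(\hat b_h)-H_j(\hat b_0)\}=E_1+E_2+E_3-E_4$, where

$$\begin{aligned}
E_1&=\sum_j\xi_j\big[\chi\{\varrho_j(\hat b_h)+h\xi_j\}-\chi\{\varrho_j(\hat b_h)\}\big],\\
E_2&=\sum_j\xi_j(\operatorname{sgn}-\chi)\{\varrho_j(\hat b_h)+h\xi_j\},\\
E_3&=\sum_j\xi_j\big[\chi\{\varrho_j(\hat b_h)\}-\chi\{\varrho_j(\hat b_0)\}\big],\\
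E_4&=\sum_j\xi_j(\operatorname{sgn}-\chi)\{\varrho_j(\hat b_0)\}.
\end{aligned}$$

*The term $E_1$.* Every summand is nonnegative, and h ≤ ω/2. By (10), $E_1\ge(h/\omega)\,c\pi_NN\omega=c\pi_Np$.

*The term $E_4$.* Given the original sample, it has mean zero and, by (10), variance at most CNω. By A4, $\sqrt{N\omega}\le pN^{-\kappa/4}$.

*The term $E_2$.* Condition instead on the modified sample, which determines the coefficient of each $\xi_j$. The signs remain independent. If the modified first error equals x, then $\xi_j$ has conditional mean

$$\frac{f_*(x-h)-f_*(x+h)}{f_*(x-h)+f_*(x+h)}.$$

A nonzero coefficient requires $|x|\le\omega+t_1R_j|\hat u_j|=o(1)$, by Lemma 2, and there this mean is O(h). By (10), at most CNω coefficients are nonzero. Hence $E_2=O_p(N\omega h+\sqrt{N\omega})=O_p(pN^{-\kappa/4})$.

*The term $E_3$.* By (7) and (9), $\|\hat b_h-\hat b_0\|\le d_0$. Let $J_0=\{j:|\varrho_j(\hat b_0)|\le2\omega\}$, which does not depend on ξ. Bound the absolute sum over $J_0$ by its supremum as $\hat b_h$ is replaced by any point within $d_0$ of $\hat b_0$. By the contraction inequality for Rademacher averages (Ledoux and Talagrand, 1991, Theorem 4.12), this supremum has ξ-expectation at most

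$$C\ell^{11\nu}\frac{d_0}{\omega}\Big(\sum_{j\in J_0}\|G_j\|^2\Big)^{1/2}\le p\,\ell^CN^{-\kappa/4}.$$

A term outside $J_0$ is nonzero only if $t_1R_j|G_j^T(\hat b_h-\hat b_0)|\ge\omega$. By (F1), there are at most $p\,\ell^CN^{-\kappa}$ such terms.

Thus $E_2$, $E_3$ and $E_4$ are all $o_p(\pi_Np)$. It follows that

$$\sup_{b\in\mathcal Z^*}\sum_j\xi_j\{H_j(b)-H_j(\hat b_0)\}\ge c\pi_Np$$

with high probability, jointly in the sample and ξ. With high probability over the sample, this event then has conditional probability at least 1/2. The supremum is nonnegative for every ξ when $\hat b_0\in\mathcal Z^*$. Taking the ξ-expectation proves the lemma. □

We now complete the proof of Theorem 2. If $b,b'\in\mathcal Z^*$ and $H_j(b)\ne H_j(b')$, then

$$|G_j^T(b-b')|\ge2\eta>\ell\|b-b'\|,$$

by (7). The second inequality in (F1) therefore gives

$$\|H(b)-H(b')\|\le C\sqrt p\,\|b-b'\|/\eta\le C\sqrt p/\ell^2.\tag{11}$$

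The Rademacher average of $\mathcal N$ vectors with diameter Δ is at most $\Delta\sqrt{2\log\mathcal N}$. By Lemma 5 and (11), the number $\mathcal N$ of sign patterns satisfies $\log\mathcal N\ge c\ell^4\pi_N^2p$. This proves (i).

For (ii), a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. Applying it with (11) and $\zeta\sim N(0,I_p)$ gives

$$E_\zeta\sup_{b\in\mathcal Z^*}\zeta^T(b-\hat b_0)\ge c\pi_N\eta\sqrt p .$$

Let A be uniform on the unit sphere and independent of the data, and put $W(A)=\sup_{b\in\mathcal Z^*}A^T(b-\hat b_0)$. Then $E_AW(A)\ge c\pi_N\eta$. The function W is $d_0$-Lipschitz, so the spherical Poincaré inequality bounds its variance by $d_0^2/(p-1)=o(\pi_N^2\eta^2)$. Hence, with high probability,

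$$\min\{W(A),W(-A)\}\ge c\pi_N\eta\ge c\,\ell^{11-11\nu}p/N.\tag{12}$$

Rotating all $G_i$ preserves the law of the sample, and rotates both $\mathcal Z$ and the set of local minimizers. For either set, the infimum and supremum of $a^Tb$ therefore have the same joint law as those of $A^Tb$. So (12) proves (ii). □

### Proof of Theorem 3

By the same symmetry we may replace a by A. Lemma 1 gives $N\|\hat b_0\|^2/p\to\sigma^2$ in probability. Since A is independent of $\hat b_0$, it follows that $\sqrt NA^T\hat b_0\to N(0,\sigma^2)$ in distribution.

In case (i), Theorem 1 shows that the infimum and supremum of $\sqrt NA^Tb$ over $\mathcal Z$ both differ from this variable by $o_p(1)$. The corresponding extremes for a thus have the same normal limit and differ by $o_p(1)$, and every selection lies between them.

In case (ii), the lower bound in (12), multiplied by √N, tends to infinity. □

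### Proof of Theorem 4

Averaging Lemma 1(c) over Z gives $\sup_b\|\tilde U(b)-\bar U(b)\|\le C\ell^4\sqrt{Np}$. Hence every zero of $\tilde U$ has norm less than r.

The event $\|\Gamma^{1/2}Z\|>r$ has probability at most $e^{-p}$, and its contribution to the average is negligible. Averaging Lemma 1(b) therefore gives

$$\sup_{\|b\|\le r}\|\tilde U(b)-U(0)+NDb\|=o_p(\sqrt{Np}).\tag{13}$$

In particular $b^T\tilde U(b)<0$ on the sphere of radius r. The smoothed loss thus has an interior minimizer, which is a zero of $\tilde U$.

For uniqueness, put $\alpha_i=(c_0/N)^{1/2}\|G_i\|$ and let φ be the standard normal density. For unit v,

$$-v^T\nabla\tilde U(b)\,v=\sum_i(G_i^Tv)^2M_i(b),\qquad M_i(b)=\frac{R_i}{\alpha_i}\sum_kw_k\,\phi\Big(\frac{G_i^Tb-e_{ik}}{\alpha_i}\Big).$$

Set to zero any summand that violates the bounds on $R_i$ and $\|G_i\|$ in (F1). With high probability this changes nothing. For the other summands, $|M_i(b)|\le M_N:=CN^{1/m}\sqrt{N/p}$ and

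$$E\{M_i(b)\mid R_i,G_i\}=R_i^2f(0)\,t^Tw+O\{R_i^3(|G_i^Tb|+\alpha_i)\},\qquad E\{M_i(b)^2\mid R_i,G_i\}\le CR_i^3/\alpha_i .$$

The sum thus has expectation N{D + o(1)}, uniformly over $\|b\|\le r$ and v.

Clip $G_i^Tv$ at ℓ. By (F1) this changes the sum by at most $CM_Np$, and its effect on the expectation is negligible. The clipped summands are $N^C$-Lipschitz in (b, v), so (F2) applies. The uniform deviation is

$$O_p\{N(p/N)^{1/4}\sqrt\ell+M_Np\ell^3\}=o_p(N),$$

by A4. With high probability the smoothed loss is therefore strictly convex on the ball, and the zero is unique.

Define $\tilde\beta=0$ on the exceptional event. Since Γ is scalar, the law of $\tilde\beta$ is rotation invariant. By (13), $N\|\tilde\beta\|^2/p\to\sigma^2$ in probability. Hence $\sqrt N\,a^T\tilde\beta$ has the same law as $\sqrt NA^T\tilde\beta$, and it converges to $N(0,\sigma^2)$. □
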